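# Judgment Aggregation beyond DNNF: Compatible Krom Constraints and a Classification of Boolean Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

De Haan (2018) showed that the median, max-card Condorcet, reversal scoring and ranked agenda procedures can be computed in polynomial time when the integrity constraint is a DNNF circuit. We extend this theorem, in the same model, to an exponentially more succinct language. Its constraints are conjunctions of a Krom formula and a DNNF circuit in which every entailed clause follows from one of the two parts. The language covers, for example, a budget given in unary together with arbitrary pairwise conflicts between projects. We also classify outcome determination for these four procedures and the Young procedure over every finite Boolean constraint language. For all of them except the ranked agenda procedure, only Krom languages are tractable, unless P = NP. For reversal scoring the classification has three cases: in P, DP-complete, and $\Theta^p_2$-complete.

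## Introduction

In judgment aggregation, a group decides a number of yes/no issues that are tied together by an integrity constraint. Each individual ballot satisfies the constraint, and the collective ballot must do so too. For unrestricted constraints, the standard procedures are $\Theta^p_2$-hard to compute. It therefore matters which restricted languages allow efficient aggregation.

De Haan (2018) identified two such languages for the median and max-card Condorcet procedures. Circuits in decomposable negation normal form (DNNF) are tractable because linear functions can be maximized over their models. This result extends to reversal scoring and to the ranked agenda procedure with a given tie-breaking order. Krom (2CNF) formulas are tractable because the majority never violates them, even though linear optimization over their models is NP-hard.

We show that these two reasons for tractability can be combined on shared variables. Call a Krom formula $K$ and a DNNF circuit $D$ *compatible* if each clause entailed by $K\wedge D$ is entailed by $K$ or by $D$. All four procedures run in polynomial time on compatible pairs (Theorem 4). The algorithm is safe to run on any pair: it either answers correctly or detects incompatibility. Compatible pairs include all DNNF circuits and all Krom formulas. They can be exponentially smaller than any conjunction of the two on disjoint variables (Theorem 6).

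We then show that the Krom part cannot be replaced by another constraint language. This follows from a classification of five procedures over all finite Boolean constraint languages (Theorem 14 and Table 1). The classification settles the cases that de Haan left open, namely the Young and reversal scoring procedures on Krom, Horn and definite Horn formulas. He also asked whether tractability extends to formulas with small backdoors. For the median and max-card Condorcet procedures it already fails for Krom backdoors of size one (Proposition 8).

**Related Work.** The closest work is that of de Haan (2018), whose optimization over DNNF circuits is our subroutine. Endriss et al. (2020) map the complexity of the unrestricted problems. Rey, Endriss and de Haan (2020; 2025) compile richer budgeting constraints into DNNF. Madarasi (2026) proves $\Theta^p_2$-hardness with three individuals for the particular domain of rankings.

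The connection between majority consistency and clauses of length two is classical (Nehring and Puppe 2007; Grandi and Endriss 2013). So is the three-ballot paradox obtained from a longer prime implicate, on which several of our reductions build. Our classification is in the tradition of Schaefer (1978). Behrisch et al. (2019) classify the problem of finding a model nearest to an arbitrary assignment, which is hard already for Krom formulas.

In knowledge compilation, Krom formulas have been placed below disjunctions (Fargier and Marquis 2008) and at the leaves of decomposable circuits (Kučera and Savický 2018). Proposition 8 shows that the median procedure is hard for both languages. Weak decomposability (Akshay et al. 2018) lets conjuncts share variables of equal polarity, and Proposition 5(a) uses the same idea.

**Roadmap.** After fixing the framework, we treat compatible pairs, then Boolean constraint languages, and then an application to budgets. The appendix states the known facts (F1)–(F5) that we use. Results marked with a star ($\star$) are proved in the additional material at the end.

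## Judgment Aggregation

We use the model of de Haan (2018). There is a set $\mathcal I$ of $n$ propositional variables, the *issues*, and an *integrity constraint* $\Gamma$. Variables of $\Gamma$ outside $\mathcal I$ are *auxiliary*. We identify (partial) assignments with sets of literals. A *ballot* is an assignment to $\mathcal I$, and it is *rational* if it extends to a model of $\Gamma$. A *profile* is a nonempty sequence $\mathbf r=(r_1,\dots,r_p)$ of rational ballots. The *support* of a literal is the number of ballots in $\mathbf r$ that contain it.

### Judgment Aggregation Procedures

Three procedures give each literal $l$ a weight $W(l)$ and select the rational ballots $r$ that maximize $W(r)=\sum_{l\in r}W(l)$.

- For the *median (Kemeny)* procedure MED, $W(l)$ is the support of $l$.
- For the *max-card Condorcet (Slater)* procedure MCC, $W(l)$ is $1$ if the support of $l$ exceeds $p/2$, and $0$ otherwise.
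- For the *reversal scoring* procedure REV (Dietrich 2014), $W(l)=\sum_i\rho(r_i,l)$. Here $\rho(r,l)$ is the least Hamming distance from $r$ to a rational ballot containing $\neg l$. If there is no such ballot, the value does not affect the outcomes, and we set it to $n+1$.

The *ranked agenda* procedure RA visits the literals by decreasing support, breaking ties by an order given with the input. It accepts each literal that is consistent with $\Gamma$ and the literals accepted before.

The *Young* procedure YOUNG deletes as few individuals as possible so that the literals with a strict majority form a complete rational ballot. It returns all ballots obtainable in this way.

### Outcome Determination

> **Outcome($F$)**
>
> *Instance:* Issues $\mathcal I$, a constraint $\Gamma$, a profile $\mathbf r$ and a partial ballot $s$.
>
> *Question:* Does some ballot in $F(\mathbf r)$ contain $s$?

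This problem lies in $\Delta^p_2$ for RA and in $\Theta^p_2$ for the other four procedures (see de Haan 2018; Endriss et al. 2020). We leave out the Max-Hamming procedure, which de Haan showed to be $\Theta^p_2$-hard even for $\Gamma=\top$.

## Compatible Krom Formulas and DNNF Circuits

**Definition 1.** A pair $(K,D)$ of a Krom formula and a DNNF circuit is *compatible* if every set of literals that is consistent with $K$ and consistent with $D$ is consistent with $K\wedge D$.

Negating the literals gives the formulation in the introduction. The pairs $(K,\top)$ and $(\top,D)$ are always compatible. For any constraint, one obtains a compatible pair by putting its prime implicates of length at most two into $K$ and compiling only the longer ones into $D$.

**Example 1.** Let $D=\neg x_1\vee\neg x_2\vee\neg x_3$. The conflict $\neg x_1\vee\neg x_4$ is compatible with $D$. The implication $x_4\to x_1$ is not, as the set $\{x_2,x_3,x_4\}$ shows. It becomes compatible once $D$ is replaced by $(\neg x_1\wedge\neg x_4)\vee\neg x_2\vee\neg x_3$.

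Some condition on the pair is needed. Any CNF formula can be written as $K\wedge D$ by giving each variable occurrence its own auxiliary variable and putting the equivalences into $K$.

### Computing Outcomes

In this subsection, assignments range over all issues and auxiliary variables, and auxiliary literals have weight $0$. For a set $s$ of literals consistent with $K$, let $s^K$ be the set of literals entailed by $K\wedge s$. It can be computed in polynomial time.

**Lemma 1.** *Let $s$ and $u$ each be consistent with a Krom formula $K$. If $u$ contains no complement of a literal in $s^K$, then $s^K\cup u$ is consistent with $K$.*

*Proof.* Otherwise, by (F1), some pair $l\in s^K$, $l'\in u$ is inconsistent with $K$. Then $\neg l'\in s^K$, contrary to the assumption. ∎

Call a literal $l$ *favored* by a weight function $W$ if $W(l)>W(\neg l)$. Call $W$ *admissible* for $K$ if the set of favored literals is consistent with $K$.

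**Lemma 2.** *If $\Gamma$ entails the Krom formula $K$, then the weights of MED, MCC and REV are admissible for $K$ on every profile.*

*Proof.* Suppose that every rational ballot containing $l$ contains $l'$. Then $W(l)\le W(l')$. For MED and MCC this holds because the individual ballots are rational. For REV, every rational ballot containing $\neg l'$ contains $\neg l$, so $\rho(r,l)\le\rho(r,l')$ for all $r$.

Now let $l_1,l_2$ be favored literals, possibly equal. If no rational ballot contained both, we would get
$$W(l_1)\le W(\neg l_2)<W(l_2)\le W(\neg l_1)<W(l_1).$$
So any two favored literals are jointly consistent with $K$, and (F1) applies. ∎

For admissible weights, the Krom part can be dropped once its consequences have been propagated. Define
$$\mathrm{val}(W,s)=\max\{W(\alpha):\alpha\models K\wedge D\wedge s\},\qquad 
\mathrm{up}(W,s)=\max\{W(\alpha):\alpha\models D\wedge s^K\}.$$
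Here $\max\emptyset=-\infty$, and $\mathrm{up}(W,s)=-\infty$ if $s$ is inconsistent with $K$. For every pair $(K,D)$ we have $\mathrm{val}\le\mathrm{up}$, with equality when $s$ is a complete assignment. By (F2), $\mathrm{up}$ is computable in polynomial time.

**Lemma 3.** *If $(K,D)$ is compatible and $W$ is admissible for $K$, then $\mathrm{val}(W,s)=\mathrm{up}(W,s)$ for all $s$.*

*Proof.* We may assume that $\mathrm{up}(W,s)$ is finite and attained by $\alpha$. Let $u$ be the set of favored literals in $\alpha$. The set $s^K\cup u$ is contained in $\alpha$, so it is consistent with $D$. By admissibility and Lemma 1, it is consistent with $K$. By compatibility, it extends to a model $\beta$ of $K\wedge D$.

Wherever $\alpha$ and $\beta$ differ, the literal in $\alpha$ is not favored. Hence $W(\beta)\ge W(\alpha)$. ∎

**Theorem 4.** *For $F\in\{\mathrm{MED},\mathrm{MCC},\mathrm{REV},\mathrm{RA}\}$, Outcome($F$) is solvable in polynomial time when $\Gamma=K\wedge D$ is given as a compatible pair. On an arbitrary pair of a Krom formula and a DNNF circuit, the algorithm still runs in polynomial time, and it either answers correctly or correctly reports that the pair is incompatible.*

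*Proof.* First assume compatibility. By Lemma 3, we can compute $\mathrm{val}(W,s)$ for every admissible $W$.

For RA, we only need to test sets of literals for consistency with $\Gamma$. This is the case $W=0$.

The weights of MED and MCC can be read off the profile. To compute those of REV, let $W_i$ give weight $1$ to the literals in $r_i$ and weight $0$ to all others. It is admissible because $r_i$ is rational. We have
$$\rho(r_i,l)=n-\mathrm{val}(W_i,\{\neg l\})$$
when the value on the right is finite, and $\rho(r_i,l)=n+1$ otherwise. For each of the three procedures, the resulting $W$ is admissible by Lemma 2. The answer is yes exactly if $\mathrm{val}(W,s)=\mathrm{val}(W,\emptyset)$.

On an arbitrary pair, we certify each value before using it. If $\mathrm{up}(W,s)=-\infty$, then also $\mathrm{val}(W,s)=-\infty$. Otherwise, we extend $s$ one variable at a time while keeping $\mathrm{up}$ unchanged. Reaching a complete assignment proves $\mathrm{val}(W,s)=\mathrm{up}(W,s)$. If we get stuck, then $\mathrm{up}$ and $\mathrm{val}$ differ somewhere. Admissibility of our weights does not depend on compatibility, so Lemma 3 then shows that the pair is incompatible. ∎

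Since $s$ is arbitrary, the outcomes for a compatible pair can also be listed with polynomial delay.

### Expressivity and Succinctness

**Proposition 5.** *Let $K$ be a Krom formula and $D$ a DNNF circuit. The pair $(K,D)$ is compatible in each of the following cases.*

*(a) The models of $D$ are closed under changing true variables to false, and the variables of $D$ occur only negatively in $K$.*

*(b) For some DNF formula $\varphi$, the circuit $D$ is the disjunction of the terms $t^K$, where $t$ ranges over the terms of $\varphi$ consistent with $K$. Here $K\wedge D\equiv K\wedge\varphi$.*

*(c) For some formula $L$, we have $D\equiv L\wedge K_L$, where $K_L$ consists of the clauses of length at most two that are entailed by $K$ and mention a variable of $L$. Here $K\wedge D\equiv K\wedge L$.*

*Proof.* Let $u$ be consistent with $K$ and with $D$.

(a) Take a model of $K\wedge u$, and set to false every variable of $D$ that does not occur positively in $u$. The result still satisfies $K\wedge u$. On the variables of $D$ it lies below every model of $D\wedge u$, so it satisfies $D$.

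(b) Some term $t^K$ of $D$ has no literal whose complement is in $u$. Apply Lemma 1.

(c) Let $\alpha$ be a model of $D\wedge u$, and let $\beta$ be its restriction to the variables of $L$. Suppose that a pair of literals in $u\cup\beta$ is inconsistent with $K$. The pair must involve a literal of $\beta$, so it yields a clause of $K_L$ that $\alpha$ violates, which is impossible. By (F1), $u\cup\beta$ extends to a model of $K$. This model satisfies $L$ and $K_L$. ∎

The next result shows that sharing variables gives an exponential gain.

**Theorem 6.** *For infinitely many $n$ there is a compatible pair of size $O(n)$ on $n$ issues with the following property. Let $K'\wedge D'$ have the same rational ballots, where $K'$ is a Krom formula and $D'$ is a DNNF circuit sharing no variable with $K'$. Then $D'$ has size $2^{\Omega(n)}$, even if auxiliary variables are allowed. In particular, every DNNF circuit for these ballots has size $2^{\Omega(n)}$.*

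*Proof.* Take a graph $(V,E)$ from (F3), with issues $x_v,y_v,z_v$ for each $v\in V$. Let
$$K=\bigwedge_{uv\in E}(\neg x_u\vee\neg x_v),\qquad D=\bigwedge_{v\in V}(\neg x_v\vee\neg y_v\vee\neg z_v).$$
This pair is compatible by Proposition 5(a).

The rational ballots of $K'\wedge D'$ form a product of two factors, one on the issues of $K'$ and one on the remaining issues. Every minimal inconsistent set of issue literals lies within one factor, and in the first factor it has size at most two. Each $\{x_v,y_v,z_v\}$ is minimal inconsistent, so $K'$ contains no issue.

Now forget the auxiliary variables of $D'$, set all $y_v$ and $z_v$ to false, and complement the remaining literals. By (F2), this gives a DNNF circuit for $\bigwedge_{uv\in E}(x_u\vee x_v)$ that is no larger than $D'$. The bound follows from (F3). ∎

### Treewidth and Backdoors

**Corollary 7.** *Let $\Gamma=K\wedge L$, with $K$ Krom and $L$ in CNF. For MED, MCC, REV and RA, outcome determination is fixed-parameter tractable in the incidence treewidth of $L\wedge K_L$. For arbitrary CNF constraints, it is therefore fixed-parameter tractable in the number $k$ of variables that occur in clauses of length at least three.*

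*Proof.* Compile $L\wedge K_L$ using (F2), and apply Proposition 5(c) and Theorem 4. For the second claim, let $L$ consist of the clauses of length at least three. Deleting its $k$ variables from the incidence graph of $L\wedge K_L$ leaves a forest, so the treewidth is at most $k+1$. ∎

The case $K=\top$ is the treewidth result of de Haan (2018). Backdoors, by contrast, do not help.

**Proposition$^\star$ 8.** *Outcome(MED) and Outcome(MCC) are $\Theta^p_2$-hard for five ballots and CNF constraints that become Krom under either value of a single variable. Hence they are $\Theta^p_2$-hard for disjunctions of two Krom formulas.*

## Boolean Constraint Languages

A *constraint language* $\Lambda$ is a finite set of Boolean relations. A *$\Lambda$-formula* is a conjunction of constraints $R(v_1,\dots,v_k)$ with $R\in\Lambda$, where variables may repeat. We write Outcome($F,\Lambda$) for the restriction of Outcome($F$) to $\Lambda$-formulas.

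The *width* of $\Lambda$ is the greatest length of a prime implicate of one of its relations. We call $\Lambda$

- *Krom* if its width is at most two;
- *monotone* if the prime implicates of length at least two, over all its relations, contain only positive literals or contain only negative literals;
- *Schaefer* if it is Krom, or its relations are all Horn, all dual Horn, or all affine.

All upper bounds below allow auxiliary variables. All lower bounds hold without auxiliary variables and without constants. We start with the procedures for which the majority alone draws the boundary.

**Proposition$^\star$ 9.** *If $\Lambda$ is not Krom, then Outcome(MED, $\Lambda$) and Outcome(MCC, $\Lambda$) are $\Theta^p_2$-hard, even for three ballots.*

**Proposition$^\star$ 10.** *If $\Lambda$ is not Krom, then Outcome(YOUNG, $\Lambda$) is $\Theta^p_2$-hard, even if no two constraints share a variable.*

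Reversal scoring has an intermediate case. On monotone languages of width three, its favored literals are always consistent with $\Gamma$, but finding them is hard.

**Proposition$^\star$ 11.** *If $\Lambda$ is monotone of width three, then Outcome(REV, $\Lambda$) is DP-complete.*

**Proposition$^\star$ 12.** *If $\Lambda$ is neither Krom nor monotone of width three, then Outcome(REV, $\Lambda$) is $\Theta^p_2$-hard.*

For the ranked agenda procedure, the boundary is that of satisfiability with constants.

**Proposition$^\star$ 13.** *If $\Lambda$ is not Schaefer, then Outcome(RA, $\Lambda$) is $\Delta^p_2$-hard, even for three ballots.*

**Theorem 14.** *For every finite Boolean constraint language $\Lambda$ and each of the five procedures $F$, the complexity of Outcome($F,\Lambda$) is as given in Table 1.*

| $\Lambda$ | MED, MCC, YOUNG | REV | RA |
|---|---|---|---|
| Krom | in P | in P | in P |
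| monotone of width three | $\Theta^p_2$-complete | DP-complete | in P |
| any other Schaefer language | $\Theta^p_2$-complete | $\Theta^p_2$-complete | in P |
| not Schaefer | $\Theta^p_2$-complete | $\Theta^p_2$-complete | $\Delta^p_2$-complete |

*Table 1: Outcome determination over Boolean constraint languages.*

*Proof.* Theorem 4 with $D=\top$ gives the first row, except for YOUNG. For a Krom constraint, any odd number of ballots has a complete and rational majority. So YOUNG deletes at most one individual, and we can try all choices.

For Schaefer languages, the consistency tests of RA take polynomial time, as in de Haan (2018). The other entries follow from Propositions 9–13 and the general upper bounds. ∎

The definite Horn clause $x\wedge y\to z$ falls in the third row. Thus YOUNG and REV are $\Theta^p_2$-complete for Horn and definite Horn formulas. Moreover, any formula paired with $\top$ satisfies the condition of Definition 1. So for MED, MCC and REV, Theorem 4 fails if $K$ ranges over any non-Krom constraint language, unless P = NP.

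## Case Study: Budgets with Conflicts and Prerequisites

Suppose the issues consist of *projects*, with positive integer costs, and *policies*, which cost nothing. A ballot is rational if its projects cost at most $B$ in total and it satisfies a given list of constraints of three kinds:

- conflicts $\neg x\vee\neg x'$ between projects;
- prerequisites $x\to l$, where $x$ is a project and $l$ is a literal over a policy;
- arbitrary Krom clauses over policies.

**Corollary 15.** *In this setting, with rational individual ballots, outcome determination for MED, MCC, REV and RA takes time polynomial in $B$ and the size of the instance.*

*Proof.* De Haan (2018) constructs a DNNF circuit $D$ for the budget constraint in time polynomial in $B$ and the number of projects. Put all other constraints into $K$. The pair is compatible by Proposition 5(a), so Theorem 4 applies. ∎

The conflict graph is unrestricted. By (F3), the corollary therefore cannot be obtained by compiling the constraint into DNNF. The encodings of Rey, Endriss and de Haan (2020) also allow implications between projects, which the corollary does not, but they grow exponentially with the pathwidth of the dependency graph.

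## Directions for Future Research

We have given sufficient conditions for compatibility and a safe algorithm, but no efficient test for compatibility itself. It would be useful to identify circuit classes that admit such a test, and to build compilers that target compatible pairs directly. Our reductions for REV use many ballots, so its classification for a fixed number of individuals also remains open.

## Conclusion

Four procedures known to be tractable on DNNF circuits remain tractable when a compatible Krom formula is added, and this can save exponential space. Among finite Boolean constraint languages, the Krom languages are the only tractable ones for MED, MCC, REV and YOUNG, unless P = NP.

## Appendix: Preliminaries

A *prime implicate* is an inclusion-minimal entailed non-tautological clause. An NNF circuit is in *DNNF* if the inputs of each conjunction have disjoint sets of variables. The classes $\Theta^p_2$ and $\Delta^p_2$ consist of the problems solvable in polynomial time with logarithmically and polynomially many NP queries, respectively. The class DP consists of the intersections of a language in NP with a language in coNP.

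We say that $\Lambda$ *defines* a relation if that relation is a projection of a $\Lambda$-formula in which the constants $0,1$ may appear as arguments. We write $\mathrm{OR}_k$ and $\mathrm{NAND}_k$ for the positive and negative clauses of length $k$, and $\mathrm{EVEN}_3$ for $x\oplus y\oplus z=0$.

**(F1)** Prime implicates of Krom formulas have length at most two. So a set of literals is consistent with a Krom formula if all its subsets of size at most two are. Consistency is decidable in polynomial time.

**(F2)** Conditioning and forgetting do not increase the size of a DNNF circuit (Darwiche 2001). For integer literal weights, the maximum weight of a model is computable in polynomial time (Kimmig, Van den Broeck and De Raedt 2017). CNF formulas can be compiled into DNNF in fixed-parameter tractable time with respect to incidence treewidth (Bova et al. 2015).

**(F3)** There is an infinite family of bounded-degree graphs $(V,E)$ for which every DNNF circuit for $\bigwedge_{uv\in E}(x_u\vee x_v)$ has size $2^{\Omega(|V|)}$ (Bova et al. 2014).

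**(F4)** Satisfiability with constants is in P for Schaefer languages. Every other language defines every Boolean relation. Every CNF formula is a projection of a conjunction of 1-in-3 constraints on variables, computable in polynomial time (Schaefer 1978). Horn relations are closed under coordinatewise conjunction and have only Horn prime implicates. Horn and affine languages define only Horn and affine relations, respectively.

**(F5)** We use three complete problems.

- Whether a given vertex lies in some minimum vertex cover is $\Theta^p_2$-complete (Hemaspaandra, Spakowski and Vogel 2005; see also de Haan 2018).
- Whether the vertex cover number equals a given integer is DP-complete (Papadimitriou and Yannakakis 1984, stated for cliques).
- Whether a given variable is true in the lexicographically least model of a satisfiable CNF formula is $\Delta^p_2$-complete (Krentel 1988).

## Additional Material: Lemmas and Proofs

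### Vertex Covers and Constants

**Lemma 16.** *The following problem is $\Theta^p_2$-hard. The input is a graph $H$ with positive integer vertex weights $\omega$ in unary, and a vertex $v^*$ that lies in all or in none of the minimum-weight vertex covers. The question is whether it lies in all. Hardness holds when $H$ arises from a simple graph with degrees two and three by replacing each edge $uv$ with a path $u,a,b,a',b',v$.*

*Proof.* Start with an instance $(G,v^*)$ of the first problem in (F5), with $m\ge2$ edges. Give weight $1$ to $v^*$ and weight $2$ to every other vertex. If $v^*$ is in some minimum-size cover, it is now in every minimum-weight cover. Otherwise it is in none.

Let $A$ exceed the total weight. Replace each vertex $v$ by a cycle $v^1,\dots,v^{2m}$ of vertices of weight $A$, and add the old weight of $v$ to $v^2$. Replace the $i$-th edge $uv$ by $u^{2i}v^{2i}$. A cover needs $m$ vertices from each cycle, and the even vertices of all cycles form a cover. So a minimum-weight cover takes from each cycle exactly the even or exactly the odd vertices. Such a choice is a cover precisely when the cycles with even choice form a cover of $G$. The new distinguished vertex is $(v^*)^2$.

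Finally, subdivide each edge four times. Give the new vertices a common weight that exceeds the previous total. Each path needs two inner vertices, and two suffice exactly when an endpoint is chosen. So minimum-weight covers restrict to minimum-weight covers of the previous graph. ∎

Below, $(H,\omega,v^*)$ always denotes such an instance, and $\Omega$ denotes its total weight. The endpoints of the paths are called *branch vertices*.

**Proof of Proposition 8.** Represent each vertex $u$ of $H$ by a block of $\omega(u)$ equivalent issues, and add a block $x$ of $\Omega+1$ equivalent issues. For each edge $uv$, add the clause $x\vee u\vee v$ on fixed representatives of the blocks. Assigning the representative of $x$ leaves a Krom formula.

Color $H$ properly with three colors, using one for the branch vertices and alternating the other two along the paths. Two ballots accept only $x$. Each of three further ballots accepts exactly the vertices outside one color class. Every issue is accepted by two of the five ballots, so MED and MCC minimize the number of accepted issues. Their outcomes are therefore the minimum-weight covers. Let $s$ accept $v^*$. ∎

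**Lemma 17.** *For MED, MCC, REV and RA, an instance whose constraint is a $\Lambda$-formula with constants and without auxiliary variables reduces in polynomial time to one with neither. The number of ballots is unchanged.*

*Proof.* Let $N=pn^2+1$, and add issues $f_j,t_j$ for $j\le N$. The new constraint is the conjunction, over all $j$, of $\Gamma$ with $0$ replaced by $f_j$ and $1$ by $t_j$. All individuals reject every $f_j$ and accept every $t_j$. Call a ballot *faithful* if it does the same.

Faithful rational ballots correspond to the old rational ballots. A rational ballot whose old part violates $\Gamma$ is unfaithful on each of the $N$ pairs.

The procedure RA first accepts all unanimous literals, and then runs as before.

For the other procedures, call an issue *settled* if it is new or is constant on the old rational ballots. On a settled issue, the unanimous literal has weight at least $1$ and its complement has weight $0$. On all other issues the weights are unchanged. For REV, this is because rational ballots whose old part violates $\Gamma$ have distance at least $N>n$ from every individual. The unsettled issues contribute at most $pn^2<N$ to any ballot.

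Consider an unfaithful rational ballot. If its old part satisfies $\Gamma$, it is beaten by its faithful version. Otherwise it is beaten by every faithful rational ballot. So the new outcomes are exactly the faithful extensions of the old ones. ∎

### The Median, Max-Card Condorcet and Ranked Agenda Procedures

Suppose $\Lambda$ is not Krom. Fix $R\in\Lambda$ with a prime implicate $l_1\vee\dots\vee l_k$, where $k\ge3$. By primality, for $j=1,2,3$ there is a tuple $\mathbf t_j\in R$ that satisfies $l_j$ and no other literal of this clause.

Substitute constants that falsify $l_4,\dots,l_k$. This gives a constraint $\theta(v_1,v_2,v_3,\mathbf z)$, where $v_j$ is the variable of $l_j$. It entails $l_1\vee l_2\vee l_3$ and is satisfied by each $\mathbf t_j$.

Given a set $\mathcal T$ of triples, call a set *exact* if it meets each triple exactly once.

**Lemma 18.** *From a CNF formula $\psi$ one can construct in polynomial time disjoint sets $U_1,U_2,U_3$ with $\mathrm{Var}(\psi)\subseteq U_1$, triples $\mathcal T\subseteq U_1\times U_2\times U_3$ covering all elements, and elements $o_j\in U_j$, with the following property. The sets $S\cap\mathrm{Var}(\psi)$, for exact sets $S$ avoiding $o_1,o_2,o_3$, are precisely the sets of true variables in models of $\psi$.*

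*Proof.* By (F4), write $\psi$ as a projection of 1-in-3 constraints. For each variable $u$ of the result, put elements $u_j,\bar u_j$ into $U_j$, and identify $u$ with $u_1$. Add the triple on $u_i,\bar u_j,o_h$ for each permutation $(i,j,h)$ of $(1,2,3)$. When no $o_j$ is chosen, these six triples force the choice of either all $u_j$ and no $\bar u_j$, or the reverse. For each 1-in-3 constraint on $(u,v,w)$, add the triple $(u_1,v_2,w_3)$. ∎

From such a system we build a formula $\Phi$ and three ballots. Treat the elements of $U=U_1\cup U_2\cup U_3$ as variables. Let $\Phi$ contain a copy of $\theta$ on each triple, with fresh variables $\mathbf z$, and let $Z$ be the set of all these fresh variables. An assignment *selects* $u\in U_j$ if it gives $u$ the value that makes $l_j$ true.

Every model of $\Phi$ selects a set that meets all triples. Conversely, every exact set is selected by a model: use $\mathbf t_j$ on each triple that the set meets in $U_j$. Let $r_j$ be the model obtained in this way from the exact set $U_j$. Each $u\in U$ is selected by exactly one of $r_1,r_2,r_3$.

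**Proof of Proposition 9.** Apply the construction to $\psi=\bigwedge_{uv\in E(H)}(u\vee v)$. Extend $\omega$ to $U$ by giving weight $\Omega+1$ to each $o_j$ and weight $0$ to the other new elements. Let $A=\omega(U)+1$ and $M=3|Z|+1$, and let $\deg(u)$ count the triples containing $u$. Define multiplicities
$$c(u)=M\,(A\deg(u)+\omega(u))\quad(u\in U),\qquad c(z)=1\quad(z\in Z).$$

Let $W$ be the weight function of MED or MCC for $(r_1,r_2,r_3)$. Let $W_c(\alpha)$ be the weight of $\alpha$ when each variable $v$ is counted $c(v)$ times. Selecting $u$ lowers $W_c$ by exactly $c(u)$, whereas $Z$ contributes less than $M$ in total. So a model that maximizes $W_c$ selects a set $S$ minimizing
$$A\sum_{u\in S}\deg(u)+\omega(S).$$
The degree sum is at least $|\mathcal T|$, with equality precisely for exact sets. Hence $S$ is exact, avoids the $o_j$, and restricts to a minimum-weight cover of $H$.

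It remains to implement the multiplicities. Replace each variable $v$ by $c(v)$ issues, on which the individuals vote as they did on $v$. Impose each constraint for every choice of one copy of each of its variables. This takes polynomial time because the arity is bounded.

A ballot is now rational exactly if every choice of one copy per variable gives a model of $\Phi$. Its weight is the average of $W_c$ over these choices. A ballot that copies a single maximizer of $W_c$ is rational, so in an outcome every choice maximizes $W_c$. Let $s$ say that a fixed copy of $v^*$ is selected, and apply Lemma 17. ∎

**Proof of Proposition 13.** By (F4), $\Lambda$ defines the 1-in-3 relation. Use such a definition as $\theta$, with $l_j=v_j$, and let $\mathbf t_j$ be a model of $\theta$ in which $v_j$ is true. Build $\Phi$ and $r_1,r_2,r_3$ from a satisfiable CNF formula $\psi$, and make all variables issues. Let the tie-breaking order begin with $\neg o_1,\neg o_2,\neg o_3$, followed by the negated variables of $\psi$ in order.

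The procedure first accepts the unanimous literals. This excludes no exact set, because the model we associated with an exact set agrees on each copy of $\theta$ with one of the three ballots. The literals of support two come next. The procedure accepts all $\neg o_j$, since $\psi$ is satisfiable, and then computes the lexicographically least model of $\psi$. The claim follows from (F5) and Lemma 17. ∎

### The Young Procedure

**Proof of Proposition 10.** Take $R$ and $\mathbf t_1,\mathbf t_2,\mathbf t_3$ as chosen before Lemma 18. A *test* is a copy of $R$ on fresh issues, together with a partition of the individuals into three parts, where part $j$ votes $\mathbf t_j$.

After any deletions, the majority on a test is a complete tuple of $R$ if and only if some part has a strict majority. Indeed, such a part imposes its tuple. Conversely, a tuple of $R$ satisfies some $l_j$, and the supporters of $l_j$ are part $j$ for $j\le3$ and nobody for $j>3$.

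We reduce from the first problem in (F5). As in de Haan's reduction for budget constraints, deletions of vertices are balanced by deletions of dummy individuals. Let $G=(V,E)$ have $\nu$ vertices and vertex cover number $\tau$. By adding isolated edges, we may assume that two components contain an edge. Then at least $\tau+2$ vertices are non-isolated.

The individuals are $V$, a set $Y$ of size $\nu$, and a cyclically ordered set $Q$ of size $2\nu+5$. We describe a test by giving each individual a sign $\pm1$. The positive individuals form the first part. The *margin* of a test is the sum of the signs of the individuals that remain.

The table lists the tests. Its last column gives the margin after deleting a set $C\subseteq V$ of size $h$, together with $h'$ members of $Y$ and no member of $Q$.

| Test | Positive in $V\cup Y$ | Sum of signs on $Q$ | Margin |
|---|---|---|---|
| edge $e\in E$ | $V\setminus e$ | $3$ | $2\lvert C\cap e\rvert-1+h'-h$ |
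| balance | $Y$ | $1$ | $1+h-h'$ |
| query | $V\setminus\{v^*\}$ | $1$ | $2\lvert C\cap\{v^*\}\rvert-1+h'-h$ |

Each edge test and the balance test is included once for every rotation of its sign pattern on $Q$. In these tests the negative individuals are split as evenly as possible between the other two parts. The query test is included once, with all negative individuals in the second part.

Deleting a minimum cover and $\tau$ members of $Y$ makes all edge and balance margins positive, and it makes the query margin $\pm1$. So $2\tau$ deletions suffice.

Conversely, consider a successful deletion of at most $2\tau$ individuals. At least $2\nu+5$ individuals remain. In edge and balance tests, the second and third parts have at most $\nu+2$ members each. So all these margins are positive.

Averaging over rotations shows that, for each of these tests, some rotation gives the deleted members of $Q$ a nonnegative sum of signs. Hence the edge and balance expressions in the table are positive too. That is,
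$$h'\le h,\qquad 2|C\cap e|\ge2+h-h'\quad\text{for all }e\in E.$$
In particular, $C$ is a cover. If $C$ contained both ends of every edge, then $h\ge\tau+2$ and $h'\ge h-2$, so more than $2\tau$ individuals would be deleted. Thus some edge has $|C\cap e|=1$, which gives $h'=h$. It follows that $h=\tau$ and that no member of $Q$ is deleted.

The optimal deletions therefore consist precisely of a minimum cover $C$ and $\tau$ members of $Y$. The query margin is then positive exactly if $v^*\in C$. Let $s$ be the literal $l_1$ on the query test. ∎

### The Reversal Scoring Procedure

Complementing all variables preserves the problem, so we treat monotone languages with positive clauses.

Such a language of width at least $k\ge3$ expresses $\mathrm{OR}_k$ with constants and without auxiliary variables. To see this, keep $k$ variables of a prime implicate of length at least $k$. Set its other variables to $0$, and also every coordinate that is $0$ throughout the relation. Set all remaining coordinates to $1$. Primality and monotonicity show that the result is $\mathrm{OR}_k$.

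**Proof of Proposition 11.** For membership, write $\Gamma$ as clauses, apply unit propagation, and set the remaining auxiliary variables to true. Some issues are now fixed. The others, which we call *free*, are constrained by positive clauses of length two or three.

For a free issue $x$, put
$$\delta(r,x)=\rho(r,x)-\rho(r,\neg x),\qquad \Delta(x)=\sum_i\delta(r_i,x)=W(x)-W(\neg x).$$
If $r$ rejects $x$, then $\delta(r,x)=-1$. If $r$ accepts $x$, then $\delta(r,x)\ge1$. If moreover $x$ is the only accepted issue in some clause, then $\delta(r,x)\ge2$. So the sum of $\delta(r,\cdot)$ over each clause is nonnegative, and each clause contains an issue with $\Delta\ge0$.

Accepting exactly the free issues with $\Delta\ge0$ is therefore rational, and it is optimal issue by issue. Hence the outcomes are the rational ballots that accept all free issues with $\Delta>0$ and reject all those with $\Delta<0$. The answer is yes exactly if $s$ agrees with the fixed issues and:

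1. $\Delta(x)\le0$ for every free $x$ rejected by $s$;
2. $\Delta(x)\ge0$ for every free $x$ accepted by $s$;
3. every clause contains an $x$ that is not rejected by $s$ and has $\Delta(x)\ge0$.

An upper bound on $\Delta(x)$ can be certified by giving, for each individual who accepts $x$, a nearby rational ballot that rejects $x$. So condition 1 is in NP, and so are the negations of conditions 2 and 3. The problem is therefore in DP.

For hardness, let $G$ have vertex cover number $\tau$, and let $0\le h\le|V(G)|$. The issues are the vertices and two further issues $x,x'$. For each edge $uv$, add the clauses $x\vee u\vee v$ and $x'\vee u\vee v$. One ballot accepts exactly $x$ and $x'$, and $h+1$ ballots accept exactly the vertices. Then
$$\Delta(x)=\Delta(x')=(1+\tau)-(h+1)=\tau-h,$$
and $\Delta(v)\ge0$ for each vertex $v$. By the conditions above, $s=\{x,\neg x'\}$ is contained in an outcome exactly if $\tau=h$. Apply (F5) and Lemma 17. ∎

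**Lemma 19.** *Outcome(REV, $\Lambda$) is $\Theta^p_2$-hard for each of the languages $\{\mathrm{OR}_4\}$, $\{\mathrm{OR}_3,=\}$ and $\{\mathrm{EVEN}_3\}$. This holds on instances without auxiliary variables in which no issue is constant on the rational ballots, and in which $s$ is contained in all outcomes or in none.*

*Proof.* We reduce from Lemma 16. In each case the outcomes will be the minimum-weight covers of $H$, and $s$ says that $v^*$ is chosen.

*The two clause languages.* Represent each vertex $x$, of degree $d_x$, by a block of $c_x$ issues tied by equalities. For each edge $e=xy$, introduce $k$ fresh *slack* issues. Add the clause consisting of these slack issues and representatives of the blocks $x$ and $y$.

- For $\{\mathrm{OR}_4\}$, take $k=2$ and all $c_x=1$, so that no equalities are needed.
- For $\{\mathrm{OR}_3,=\}$, take $k=1$. Let $c_x=1$ on the path vertices $a,a'$, let $c_x=7$ on $b,b'$, and let $c_x=7d_x$ on branch vertices.

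Put $\pi_x=c_x/(2c_x+d_x)$ and $\mu_e=\min(c_x,c_y)\le7$. Every edge $e=xy$ satisfies
$$\frac{(2+\mu_e)(1-\pi_x-\pi_y)}{k}\le\frac{15}{16}.\tag{1}$$
In the first case, $\pi_x=1/4$ on inner path vertices and $\pi_x\ge1/5$ on branch vertices, so the left side is at most $33/40$. In the second case, the three kinds of vertices have $\pi_x=1/4$, $7/16$ and $7/15$. The left side is then $17/20$ on the edge $ua$, $15/16$ on the three inner edges, and $69/80$ on $b'v$.

Let $g_x=c_x(2c_x+d_x)$, and let the constant $g$ be a common multiple of all possible values of $g_x$. Use $p=C\Omega$ individuals, where $C$ is a sufficiently large constant multiple of $240$. Then
$$n_x=\pi_xp-g\,\omega(x)/g_x$$
is an integer between $0$ and $\pi_xp$.

Divide the individuals into four equal groups. Assign groups to the vertices of each path as follows.

| Vertex | $u$ | $a$ | $b$ | $a'$ | $b'$ | $v$ |
|---|---|---|---|---|---|---|
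| Groups | 1, 2 | 3 | 1, 4 | 2 | 3, 4 | 1, 2 |

The groups assigned to $x$ contain at least $\pi_xp$ individuals. Let exactly $n_x$ of them accept the block $x$, and let everyone else reject it. Nobody accepts two adjacent vertices. An individual who accepts neither end of an edge accepts exactly one of its slack issues, with these choices spread as evenly as possible. All other individuals reject the slack issues of that edge. Thus each ballot satisfies exactly one literal of each clause.

Consider an issue in the block $x$. An individual who rejects it must change $c_x$ issues to reverse it. An individual who accepts it must change $c_x+d_x$ issues, because each of the $d_x$ incident clauses needs its own repair, and one slack issue suffices for each. So accepting the block instead of rejecting it lowers the weight of a ballot by
$$c_x\big((p-n_x)c_x-n_x(c_x+d_x)\big)=g_x(\pi_xp-n_x)=g\,\omega(x).$$

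Next consider a slack issue $z$ of $e=xy$. It is accepted by $n_z\le(p-n_x-n_y)/k+1$ individuals. Reversing it costs $1+\mu_e$ for them and $1$ for the others. By (1), accepting $z$ lowers the weight by
$$p-(2+\mu_e)n_z\ \ge\ p/16-9(g\Omega+1),$$
which exceeds $g\Omega$ for large $C$.

Accepting all vertices and no slack issue is rational and loses only $g\Omega$. So the outcomes accept no slack issue, and they are exactly the minimum-weight covers.

*The affine language.* Let $H$ have $m$ vertices, and add a point $0$. Take an issue $y_{uv}$ for each unordered pair of the $m+1$ points. Impose $\mathrm{EVEN}_3(y_{0u},y_{0v},y_{uv})$ for all distinct vertices $u,v$.

The rational ballots are the cuts of the complete graph on these points. They form a linear space over $\mathbb F_2$, and the smallest cut containing any given pair has size $m$. Thus $\rho(r,l)=m$ whenever $l\in r$, and REV coincides with MED. It maximizes the sum, over accepted issues, of the number of supporters minus the number of opponents.

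We realize the required margins one issue at a time, in the manner of McGarvey (1953). Let $q=\lceil\log_2(m+1)\rceil$, and fix a pair $\{u,v\}$. Label the points by vectors in $\mathbb F_2^q$, all distinct except that $u$ and $v$ share a label. The $2^q$ linear forms give $2^q$ cuts. None of them separates $u$ from $v$, and each other pair is separated by exactly half of them. Moving $v$ to the other side in every cut makes $u,v$ always separated and leaves all other pairs balanced.

By combining such profiles, we can realize $2^q$ times any nonzero, polynomially bounded integer vector of margins. Choose the coefficients of
$$\Omega\sum_{uv\in E(H)}(y_{0u}+y_{0v}+y_{uv})-\sum_{u\in V(H)}\omega(u)\,y_{0u}.$$
For $S=\{u:y_{0u}=1\}$, this expression is $2\Omega$ times the number of edges covered by $S$, minus $\omega(S)$. Its maximizers are the minimum-weight covers. ∎

**Lemma 20.** *If $\Lambda$ is neither Krom nor monotone, then it defines equality and at least one of $\mathrm{OR}_3$, $\mathrm{NAND}_3$ and $\mathrm{EVEN}_3$.*

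*Proof.* Take two literals $l,l'$ of a prime implicate of a relation in $\Lambda$. Falsify its other literals by constants, and project onto the two variables. By primality, this defines either $l\vee l'$ or $l\oplus l'$.

If $l,l'$ can be chosen with opposite signs, the relation is an implication or equality. Conjoining it with its converse gives equality. Otherwise, since $\Lambda$ is not monotone, we can choose both a positive pair and a negative pair. The conjunction of the two resulting relations is disequality, and two disequalities define equality.

For the second claim, (F4) covers the case that $\Lambda$ is not Schaefer. Otherwise, let $T$ be the projection onto $v_1,v_2,v_3$ of the constraint $\theta$ chosen before Lemma 18.

If $\Lambda$ is affine, then $T$ is a proper affine subspace containing three points at pairwise distance two. So it is $\mathrm{EVEN}_3$ or its complement. In the latter case, $T(x,y,0)$ defines negation, and we again obtain $\mathrm{EVEN}_3$.

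If $\Lambda$ is Horn, then $T$ is closed under conjunction, and at most one of $l_1,l_2,l_3$ is positive. If none is, then $T$ contains $011,101,110$ but not $111$, so $T=\mathrm{NAND}_3$. If, say, $l_3$ is positive, then $T$ contains $010,100,111,000$ but not $110$. In that case
$$\exists w\;T(x,y,w)\wedge T(w,z,0)$$
defines $\mathrm{NAND}_3$. The dual Horn case is symmetric. ∎

**Proof of Proposition 12.** If $\Lambda$ is monotone, then its width is at least four. It expresses $\mathrm{OR}_4$ with constants and without auxiliary variables, so Lemmas 19 and 17 apply.

Otherwise, use Lemma 20. Take an instance from Lemma 19 with $n$ issues and $p$ ballots, complementing all variables in the case of $\mathrm{NAND}_3$. Replace each constraint by its definition over $\Lambda$, with fresh auxiliary variables. We must turn these variables into issues without changing the answer.

Let $\exists\mathbf z\,\eta(x,y,\mathbf z)$ define equality. Replace each issue $x$ by $N$ issues $x=x^1,x^2,\dots,x^N$. Add $\eta(x,x^j,\mathbf z_x)$ for $j=2,\dots,N$, using the *same* fresh variables $\mathbf z_x$ for every $j$. These constraints force the copies to be equal, and when they are equal, one witness serves for all $j$.

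The set $Z$ of all auxiliary variables thus does not depend on $N$. Make its members issues, and extend each individual ballot by witnesses. These can be found separately for each constant-size definition.

Let $\rho'$ be the new scoring function, and let $r'$ be the extension of an individual ballot $r$. For a copy $l'$ of an old literal $l$, we have
$$N\rho(r,l)\le\rho'(r',l')\le N\rho(r,l)+|Z|.$$
For a literal over $Z$, the score is at most $Nn+|Z|+1$. So the new weight of a rational ballot equals $N^2$ times the old weight of its restriction, plus a term between $0$ and $p|Z|(2Nn+|Z|+1)$.

For a polynomially large $N$, this term is less than $N^2$. Every new outcome then restricts to an old outcome. Since $s$ is contained in all old outcomes or in none, the answer is preserved. Lemma 17 removes the constants. ∎
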